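# Aggregating Time Partitions by Editing Their Boundaries: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Segmentations of one timeline usually differ because some boundaries are displaced and others are missing. The corresponding edit distance charges $c(x)$ for moving a boundary by $x$, and $\lambda$ for inserting or deleting one. We study the problem of finding a segmentation with the least total distance from arbitrarily many given ones, and we classify the costs for which it is tractable.

Fix a rational $\lambda$ and a continuous, strictly increasing $c$ that reaches $2\lambda$ and has efficiently computable rational values at rational arguments. When boundaries are chosen from a given finite set, the problem is solvable in polynomial time if $\min(c,2\lambda)$ is convex up to some point and concave afterwards. Otherwise it is NP-hard. The same condition determines whether the natural linear program is always exact. If $c$ is also piecewise quadratic with rational data, the complexity dichotomy holds on the continuous timeline. In particular, spike-train prototypes and quadratic point-pattern barycenters on the line can be computed exactly in polynomial time.

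## 1. INTRODUCTION

Different algorithms, sensors and annotators cut the same sequence in different places. Mielikäinen, Terzi and Tsaparas [15] proposed to reconcile them by *segmentation aggregation*: given $S_1,\dots,S_m$, find a segmentation that minimizes the sum of the distances to them. They solved this problem by dynamic programming for a distance that counts disagreeing pairs of points.

Often the boundaries themselves are the objects of interest. The synthetic data of [15] are generated by deleting and translocating boundaries, and in their mobile-phone data every boundary is a call. That paper also defines a Boundary Mover's Distance, which sends each input boundary to the nearest aggregate boundary. Under this distance extra aggregate boundaries are free, so their number must be capped in advance.

A distance that reflects deletions and translocations has to match boundaries *one to one*, and pay for those left over. This makes aggregation a multiple-alignment problem. A dynamic program must remember a position in every input, so its table is exponential in $m$. The analogous problems for strings and for time warping are NP-hard [4, 18]. For points on a line, the methods in use are greedy or iterative searches [7, 16, 19, 21].

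We show that the complexity is decided by the shape of the cost of a move. The key idea is a rearrangement. Pool the boundaries of several candidate aggregates, sort them, and deal them out in rotation, like cards. For example, $\{1,8\}$ and $\{3,5\}$ become $\{1,5\}$ and $\{3,8\}$. If the cost is *S-shaped*, that is, first convex and then concave, dealing never increases the total distance of the candidates to any segmentation. A fractional aggregate can then be rounded without loss. For the other costs in our classification, dealing fails on some four points, and this one failure is enough to encode INDEPENDENT SET.

As a small instance, take $S_1=\{2,6\}$, $S_2=\{3,6,9\}$ and $S_3=\{4,7\}$. Let a move cost its length, and let an unmatched boundary cost 2. The aggregate $\{3,6\}$ is optimal. It is at distances 1, 2 and 2 from the inputs, and its size did not have to be specified.

Our contributions are the following. The precise assumptions appear in Theorem 1.

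- For every S-shaped cost, the natural linear program over a finite set of positions is exact. This covers convex costs, concave costs, and robust losses that are neither.
- For rational piecewise quadratic S-shaped costs, we compute an exact aggregate on the continuous timeline in polynomial time.
- Every strictly increasing cost that meets our regularity assumptions and is not S-shaped after truncation gives an NP-hard problem and an inexact linear program. For rational piecewise quadratic costs, hardness also holds on the continuous timeline.

Section 2 lists applications. Section 3 defines the problem and states the dichotomy. Section 4 gives the algorithms, and Section 5 proves hardness. Section 6 treats variants, Section 7 discusses related work, and Section 8 concludes.

## 2. APPLICATION DOMAINS

**Combining boundary detectors:** Methods for finding change points or haplotype blocks disagree on both the number and the positions of boundaries. A robust cost limits the influence of a badly placed boundary. The Huber, Tukey, Cauchy and Welsch losses all give S-shaped costs.

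**Typical event sequences:** For $c(x)=x$ our distance is the spike-time distance of Victor and Purpura [20]; see also [13]. The aggregate is known as the *prototype*, and it is used to summarize neural responses and earthquake aftershocks [7, 19]. For $c(x)=x^r$ with $r\ge1$, it is the transport–transform barycenter of order $r$ on the line [16].

**Evaluation against several annotators:** Benchmarks can give partial credit to a detection near a true boundary, for example through a Gaussian reward [5]. The associated cost is S-shaped, but neither convex nor concave. Section 6 shows how to maximize the average of such scores when they are computed with optimal matchings.

## 3. THE BOUNDARY AGGREGATION PROBLEM

### 3.1 Problem definition

A *segmentation* is a finite multiset of real numbers, called its *boundaries*. The two ends of the timeline are omitted, and its length is not normalized. Repeated boundaries are allowed, as they are for point patterns. Sections 5.4 and 6.1 discuss excluding them.

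Let $\lambda>0$, and let $c:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $c(0)=0$. The *edit distance* is

$$D_E(Z,S)=\min_A\Big\{\sum_{(z,p)\in A}c(|z-p|)+\lambda\,(|Z|+|S|-2|A|)\Big\},$$

where $A$ ranges over the partial one-to-one matchings between $Z$ and $S$.

**PROBLEM 1 (BOUNDARY AGGREGATION).** *Given segmentations $S_1,\dots,S_m$ with rational boundaries and a set $X$ of admissible positions, find a segmentation $Z$ with boundaries in $X$ that minimizes $C(Z)=\sum_i D_E(Z,S_i)$.*

In the *finite* version, $X$ is an explicit list of rationals. In the *continuous* version, $X=\mathbb R$. We treat the $N=\sum_i|S_i|$ input boundaries as distinct objects, even when their positions coincide.

A boundary that is unmatched in every input can be dropped, so it suffices to consider $|Z|\le N$. In the continuous version we may also keep $Z$ inside the convex hull of the inputs. Hence an optimum exists.

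### 3.2 Gains and the linear program

A move that costs more than $2\lambda$ is never useful. Define the *truncated cost* $h$ and the *gain* $g$ by

$$h=\min(c,2\lambda),\qquad g(x)=2\lambda-h(|x|).$$

Let $\mu(Z,S)$ be the maximum of $\sum_{(z,p)\in A}g(z-p)$ over matchings $A$. Then $D_E(Z,S)=\lambda(|Z|+|S|)-\mu(Z,S)$. Thus $C(Z)=\lambda N-V(Z)$, where

$$V(Z)=\sum_i\mu(Z,S_i)-\lambda m|Z|$$

is the *profit* of $Z$. For finite $X$, the program $\mathrm{LP}(X)$ is

$$\begin{aligned}
\text{maximize}\quad&\sum_{x,p}g(x-p)f_{xp}-\lambda m\sum_x y_x\\
\text{subject to}\quad&\sum_{p\in S_i}f_{xp}\le y_x&&\text{for all } i \text{ and } x\in X,\\
&\sum_{x}f_{xp}\le1&&\text{for all input boundaries }p,\\
&f,y\ge0.
\end{aligned}$$

Every $Z$, together with its optimal matchings, gives a feasible solution of value $V(Z)$. We call the program *exact* if its optimal value equals the maximum profit.

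### 3.3 The dichotomy

**DEFINITION 1.** *The truncated cost $h$ is* S-shaped *if, for some $\tau\ge0$, it is convex on $[0,\tau]$ and concave on $[\tau,\infty)$.*

If $c$ is convex, concave, or convex and then concave, then $h$ is S-shaped for every $\lambda$.

We call $(c,\lambda)$ *regular* if:

- $\lambda$ is rational;
- $c$ is strictly increasing and takes the value $2\lambda$;
- at rational arguments, $c$ has rational values that are computable in polynomial time.

By *piecewise quadratic* we mean finitely many polynomial pieces of degree at most two, with rational breakpoints and coefficients.

**THEOREM 1.** *Fix a regular pair $(c,\lambda)$.*

*(a) If $h$ is S-shaped, then $\mathrm{LP}(X)$ is exact on every instance, and the finite version of Problem 1 is solvable in polynomial time.*

*(b) Otherwise, $\mathrm{LP}(X)$ is inexact on some instance, and the finite version is NP-hard.*

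*If $c$ is also piecewise quadratic, both complexity statements hold for the continuous version.*

For example, let $c$ have slopes $1,2,1$ on $[0,1]$, $[1,2]$ and $[2,\infty)$, and let $\lambda=5/2$. The problem is then polynomial. With slopes $2,1,2$ it is NP-hard.

## 4. AGGREGATION ALGORITHMS

Throughout this section $h$ is S-shaped. We do not need $c$ to be strictly increasing or to reach $2\lambda$.

### 4.1 Dealing boundaries

Call a continuous even function *strictly bell-shaped* if it is strictly decreasing on $[0,\infty)$ and, for some $\tau\ge0$, strictly concave on $[0,\tau]$ and strictly convex on $[\tau,\infty)$.

**LEMMA 1.** *Let $g$ be strictly bell-shaped, let $p\ne q$, and put $\psi(x)=g(x-p)-g(x-q)$. If $x_1<x_2<x_3$ and $t=\min\{\psi(x_1),\psi(x_3)\}\ge0$, then $\psi(x_2)>t$.*

PROOF. By reflection, assume $\delta=q-p>0$. Since $\psi<0$ on $[q,\infty)$, we have $x_3<q$.

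For $s\ge0$, we have $\psi(p-s)=g(s)-g(s+\delta)$. This function of $s$ is

- strictly increasing for $s\le\tau-\delta$, by the strict concavity of $g$;
- strictly concave for $\tau-\delta\le s\le\tau$, as a strictly concave function minus a convex one;
- strictly decreasing for $s\ge\tau$, by the strict convexity of $g$.

It therefore increases strictly up to a single peak, possibly at $s=0$, and then decreases strictly. Moreover, $\psi$ is strictly decreasing on $[p,q]$. So on $(-\infty,q]$ the function $\psi$ first increases strictly and then decreases strictly. The claim follows. □

Let $Z=(z_1\le\dots\le z_L)$, and let $M$ be a positive integer. The *hands* of $Z$ are the multisets

$$Z^r=\{z_j: j\equiv r \pmod M\},\qquad r=0,\dots,M-1.$$

An *$M$-assignment* sends each $z_j$ to at most one boundary of $S$, so that each boundary of $S$ receives at most $M$ indices. Let $\mu_M(Z,S)$ be the largest total gain of an $M$-assignment.

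However $Z$ is split into $M$ segmentations, their matchings to $S$ combine into an $M$-assignment. The next theorem says that the hands attain this upper bound for all $S$ at once.

**THEOREM 2.** *If $h$ is S-shaped, then for all $Z$, $S$ and $M$,*

$$\sum_{r=0}^{M-1}\mu(Z^r,S)=\mu_M(Z,S).$$

PROOF. Only "$\ge$" remains to be shown. Both sides are continuous in the finitely many numbers $g(z_j-p)$. We may therefore assume that $z_1<\dots<z_L$ and that the boundaries of $S$ are distinct. We may also assume that $g$ is strictly bell-shaped: add $\varepsilon e^{-x^2/(2\tau^2)}$ to it if $\tau>0$, or $\varepsilon e^{-|x|}$ if $\tau=0$, and let $\varepsilon\to0$.

Fix an optimal $M$-assignment. By integrality and duality for the transportation problem, there are prices $u_p,v_j\ge0$ such that:

- $u_p+v_j\ge g(z_j-p)$, with equality when $j$ is assigned to $p$;
- $v_j=0$ when $j$ is unassigned;
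- $u_p=0$ when $p$ receives fewer than $M$ indices.

*Claim.* Suppose that $a<j<b$, that $a$ and $b$ are assigned to $p$, and that $j$ is not. Then $j$ is assigned to some $q$ with $u_q>u_p$.

Indeed,
$$g(z_j-p)>\min\{g(z_a-p),g(z_b-p)\}\ge u_p.$$
Hence $v_j>0$, and $j$ is assigned to some $q\ne p$. With $\psi$ as in Lemma 1, the price conditions give
$$\min\{\psi(z_a),\psi(z_b)\}\ \ge\ u_p-u_q\ \ge\ \psi(z_j).$$
If $u_p-u_q\ge0$, this contradicts Lemma 1. The claim is proved.

Now let $a<b$ be consecutive among the indices assigned to $p$. By the claim, each index between them is assigned to some $q$ with $u_q>u_p\ge0$. Such a $q$ receives exactly $M$ indices. All of them lie between $a$ and $b$. Otherwise $a$ or $b$ would lie between two indices of $q$, and the claim would give $u_p>u_q$.

The indices strictly between $a$ and $b$ thus fall into groups of size $M$, so
$$b\equiv a+1\pmod M.$$
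The indices of $p$ therefore run through consecutive residues. There are at most $M$ of them, so they belong to different hands. Hence the assignment restricts to a matching on every hand. □

### 4.2 The algorithm for a finite timeline

Let $X=\{x_1<\dots<x_n\}$. The algorithm has three steps.

1. Compute an optimal vertex $(y,f)$ of $\mathrm{LP}(X)$.
2. Form the sums $F_j=y_{x_1}+\dots+y_{x_j}$, with $F_0=0$.
3. Place $\lfloor F_j\rfloor-\lfloor F_{j-1}\rfloor$ boundaries at $x_j$.

**THEOREM 3.** *If $h$ is S-shaped, then $\mathrm{LP}(X)$ is exact and the algorithm returns an optimal aggregate. It runs in polynomial time when $\lambda$ and the gains $g(x-p)$ are given as rationals.*

PROOF. The constraints have integer coefficients, so the vertex is rational. Let $M$ be a common denominator of its entries, and let $Z$ contain $My_x$ copies of each $x$.

For each $i$, the numbers $Mf_{xp}$ with $p\in S_i$ describe an $M$-assignment of $Z$ to $S_i$. By Theorem 2,

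$$\frac1M\sum_r V(Z^r)\ \ge\ \sum_{x,p}g(x-p)f_{xp}-\lambda m\sum_xy_x. \tag{1}$$

The right side is an upper bound on every profit. Hence every hand attains it.

The copies of $x_j$ have indices in $(MF_{j-1},MF_j]$. Exactly $\lfloor F_j\rfloor-\lfloor F_{j-1}\rfloor$ of these indices are multiples of $M$. So the algorithm outputs $Z^0$, without ever constructing $Z$. □

Inequality (1) holds for every rational feasible solution. The multiplicities of each hand have the form $\lfloor F_j+\theta\rfloor-\lfloor F_{j-1}+\theta\rfloor$ with $\theta\in[0,1)$, so there are at most $n+1$ distinct hands. Suppose the gains are irrational but can be approximated efficiently. We can then solve the program with rounded gains and take the best hand. This gives additive error $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.

### 4.3 Candidate boundaries on a continuous timeline

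If $h$ is concave, we can take $X$ to be the set of input boundaries. Indeed, with the matchings fixed, the truncated cost of one aggregate boundary is concave between consecutive input boundaries, so it can be moved to one of them.

In general this fails. For $c(x)=x^2$, the natural candidates are the means of exponentially many subsets. We find the relevant ones with a separation oracle, adapting the approach of Altschuler and Boix-Adserà [1] to Wasserstein barycenters.

**THEOREM 4.** *If $c$ is piecewise quadratic, $\lambda$ is rational and $h$ is S-shaped, then the continuous version is solvable exactly in polynomial time.*

PROOF. A *transversal* $K$ is a nonempty set of input boundaries with at most one from each input. Put

$$\mathrm{val}(K)=\max_{x\in\mathbb R}\sum_{p\in K}\big(2\lambda-c(|x-p|)\big)-\lambda m.$$

The maximum is attained at a breakpoint or at a stationary point of a quadratic piece. So a rational maximizer $x_K$ can be computed in polynomial time. Consider the program

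$$\max\Big\{\sum_K \mathrm{val}(K)\,w_K\ :\ \sum_{K\ni p}w_K\le1\text{ for all }p,\ \ w\ge0\Big\}. \tag{2}$$

Given any $Z$ and its optimal edit matchings, the partners of its boundaries form disjoint transversals. So the optimum of (2) is at least $V(Z)$.

Conversely, let $w$ be optimal for (2), and let $X=\{x_K:w_K>0\}$. Set
$$y_x=\sum_{K:\,x_K=x}w_K,\qquad f_{xp}=\sum_{K\ni p:\,x_K=x}w_K.$$
This is feasible for $\mathrm{LP}(X)$. Its value is at least that of $w$, because $g(x)\ge2\lambda-c(|x|)$. Theorem 3 applied to this $X$ therefore returns an optimum of the continuous problem.

It remains to find an optimal $w$ with polynomial support. The dual of (2) minimizes $\sum_pu_p$ subject to $u\ge0$ and $\sum_{p\in K}u_p\ge\mathrm{val}(K)$ for all $K$. We use the following theorem [8, Chapter 6]. Suppose a linear program has a finite optimum, constraints of polynomial encoding length, and a polynomial-time separation oracle. Then it can be solved in polynomial time, together with optimal multipliers supported on polynomially many constraints returned by the oracle.

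To separate a rational $u\ge0$, consider the zero function and the functions
$$\chi_p(x)=2\lambda-c(|x-p|)-u_p.$$
Cut the line at their breakpoints. Cut each resulting piece at the isolated zeros of their pairwise differences. There are polynomially many cut points, each rational or quadratic irrational, and they can be sorted exactly in polynomial time.

In each open cell the order of the functions is constant. For each cell, select from every input a boundary with the largest $\chi_p$, provided that this value is positive. The selected set maximizes $\sum_{p\in K}\chi_p(x)$ for all $x$ in the closure of the cell.

The constraint of $K$ is violated exactly when $\sum_{p\in K}\chi_p(x)>\lambda m$ for some $x$. Hence, if any constraint is violated, so is the constraint of a selected set. We test each selected set by computing its value. □

## 5. HARDNESS FOR THE REMAINING COSTS

In this section $(c,\lambda)$ is regular and $h$ is not S-shaped. For the continuous version we also assume that $c$ is piecewise quadratic. Let $c(R)=2\lambda$. Then $g$ is strictly decreasing on $[0,R]$ and zero beyond it.

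We reduce from INDEPENDENT SET in a graph $G$ with vertices $1,\dots,n$ and independence number $\alpha(G)$. A *constant* may depend on $c$ and $\lambda$, but not on $G$.

### 5.1 A valley in the increments

**LEMMA 2.** *There are a rational $\delta\in(0,R)$ and points $0\le s_1<s_2<s_3<R$ such that $\Gamma(s)=g(s)-g(s+\delta)$ satisfies*
$$\Gamma(s_2)<\min\{\Gamma(s_1),\Gamma(s_3)\}.$$

PROOF. Suppose that no rational $\delta>0$ has such a valley anywhere in $[0,\infty)$. For $\delta=1/k$, the increments $h((j+1)\delta)-h(j\delta)=\Gamma(j\delta)$ are then nondecreasing up to their maximum and nonincreasing afterwards. So the linear interpolant of $h$ on this grid is S-shaped, with a turning point $\tau_k\in[0,R]$.

The interpolants converge uniformly to $h$. Passing to a convergent subsequence of $\tau_k$ shows that $h$ is S-shaped, a contradiction.

Thus a valley exists. We have $s_3<R$, because $\Gamma(s_3)>0$. We have $\delta<R$, because otherwise $\Gamma=g$ would be monotone. □

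Choose a level $t$ strictly between $\Gamma(s_2)$ and $\min\{\Gamma(s_1),\Gamma(s_3)\}$ such that $\Gamma$ is not identically $t$ on any interval. This excludes only countably many levels. Put
$$\sigma=\inf\{s>s_1:\Gamma(s)<t\},\qquad \sigma'=\inf\{s>s_3:\Gamma(s)<t\}.$$
Since $\Gamma(R)=0<t$, we have $0<\sigma<\sigma'<R$. By continuity and the choice of $t$, there are positive rationals $a<\sigma<b$ and $a'<\sigma'<b'$, arbitrarily close to $\sigma$ and $\sigma'$, with

$$\min\{\Gamma(a),\Gamma(a')\}>t>\max\{\Gamma(b),\Gamma(b')\}. \tag{3}$$

Choose a rational $\omega$ with $R\le\omega<2R-\delta$. Let $\rho<R$ be the least distance between two of the four points $-\delta,\sigma,\sigma',\omega$. Fix $a,b,a',b'$ satisfying (3) and

$$c\big(3\max\{b-a,\ b'-a'\}\big)<\min\{\lambda,\ c(\rho/4)\}. \tag{4}$$

For the continuous version, Section 5.3 imposes one more smallness condition on $b-a$ and $b'-a'$. It depends only on $c$.

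### 5.2 Encoding a graph

A *block* is a translate of $[-\delta,\omega]$. Its endpoints are its *anchors*. The translates of $\{a,b\}$ and $\{a',b'\}$ are its *switches*.

Choose a rational $\ell\in(R-\rho/2,R)$. Place $n$ blocks from left to right, one for each vertex, separated by gaps of length $2\ell>R$. Points in different blocks then have gain zero. The midpoint of a gap has positive gain with the two adjacent anchors, and gain zero with every other anchor or switch position.

A *configuration* consists of all anchors and one position from each switch. It is described by two bits per block. We set $\xi_i=1$ if block $i$ uses $b$, and $\xi_i'=1$ if it uses $a'$. Otherwise the respective bit is zero.

We use three kinds of input segmentations, with coordinates relative to the block concerned.

- A *singleton* consists of one switch position.
- The *twist* of block $i$ is $\{-\delta,-\delta,0\}$.
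- For $i<j$, the *wire* from $i$ to $j$ contains the point $(b'+\omega)/2$ in block $i$ and the point $(a-\delta)/2$ in block $j$. It also contains the midpoint of every gap between these blocks, and three copies of the midpoint of every block between them.

**LEMMA 3.** *There are rational constants $\kappa,\theta>0$ such that, as $Z$ ranges over configurations, $\mu(Z,S)$ has the following form.*

*(i) For a singleton, it is a constant plus a positive rational multiple of the indicator that its position is used.*

*(ii) For the twist of block $i$, it is an affine function of the bits plus $\kappa\,\xi_i\xi_i'$.*

*(iii) For the wire from $i$ to $j$, it is an affine function of the bits minus a loss. The loss is zero if $\xi_i'\xi_j=0$, and at least $\theta$ otherwise.*

*The coefficients of the bits in these affine functions belong to a fixed finite set of rationals.*

PROOF. (i) By (4), the boundary of $Z$ nearest to the singleton lies in its own switch. For the switch $\{a,b\}$, the gain is $g(0)$ if the position is used and $g(b-a)$ otherwise. The other switch is the same.

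(ii) Let $z,z'$ be the switch positions used in block $i$. Only $z$, $z'$ and the left anchor can have positive gain with the twist. Gains are nonnegative, so we may match all three.

Matching the anchor to $0$ instead of $-\delta$ lowers its gain. Doing the same for $z$ or $z'$ raises the gain by $\Gamma(z)\ge0$ or $\Gamma(z')\ge0$. Therefore
$$\mu(Z,S)=g(0)+g(z+\delta)+g(z'+\delta)+\max\{\Gamma(z),\Gamma(z')\}.$$
The first three terms are affine in the bits. By (3), the coefficient of $\xi_i\xi_i'$ in the last term is
$$\kappa=\Gamma(a)+\Gamma(a')-\max\{\Gamma(a),\Gamma(a')\}-\max\{\Gamma(b),\Gamma(b')\}>0.$$

(iii) We obtain an upper bound by letting each location of the wire choose its best partners independently.

- The first point has the right anchor of block $i$ as a best partner. The position $b'$ ties with it if $\xi_i'=0$. Otherwise the anchor is the only best partner.
- The last point has the left anchor of block $j$ as a best partner. The position $a$ ties with it if $\xi_j=0$. Otherwise the anchor is the only best partner.
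- A gap midpoint takes either adjacent anchor.
- A triple takes the two used switch positions of its block and either anchor.

All these gains are positive, since $\omega+\delta<2R$ and $\ell<R$. Their sum is affine in the bits.

If $\xi_i'=0$, the bound is attained: the first point takes $b'$, and every other location takes the anchor on its left. The case $\xi_j=0$ is symmetric.

Now let $\xi_i'=\xi_j=1$. To attain the bound, the first point must take the anchor on its right. This forces each following location to take the anchor on its right, until the last gap midpoint takes the left anchor of block $j$. The last point is then left without a best partner. So in every matching some location falls short of its maximum. The blocks are translates of one another, so the possible positive shortfalls form a fixed finite set. Let $\theta$ be its minimum.

The last assertion of the lemma also follows from translation invariance. □

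By part (i), singletons can cancel linear terms of either sign. There is therefore a constant integer $B\ge1$ with the following property. Any $B$ copies of one twist or one wire can be supplemented by $O(n)$ singletons so that the affine parts sum to a constant. Call the resulting collection a *group*.

The *light inputs* consist of one twist group for each vertex, and $\lceil\kappa/\theta\rceil$ wire groups for each edge $ij$ with $i<j$. Let $C_L(Z)$ be the total distance from $Z$ to these inputs. Let $C_0$ be its value on the all-zero configuration. This number is polynomially bounded and can be computed in polynomial time.

**LEMMA 4.** *The minimum of $C_L$ over configurations is $C_0-B\kappa\,\alpha(G)$.*

PROOF. All configurations have $4n$ boundaries. Lemma 3 therefore gives

$$C_L(Z)\ \ge\ C_0-B\kappa\Big(\sum_i\xi_i\xi_i'-\sum_{ij\in E(G),\ i<j}\xi_i'\xi_j\Big),$$

with equality when the second sum is zero.

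Let $I=\{i:\xi_i=\xi_i'=1\}$. The expression in parentheses is at most $|I|$ minus the number of edges inside $I$. Deleting one end of each such edge leaves an independent set, so the expression is at most $\alpha(G)$. Equality is attained by setting both bits to one on a maximum independent set, and to zero elsewhere. □

### 5.3 Forcing a configuration

In the finite version, let $X$ consist of all anchors and switch positions. We now add inputs that make the configurations the only good solutions.

Call each anchor and each switch a *site*. Give a switch with midpoint $o$ and width $d$ two *markers*, $o-e$ and $o+e$. We take $e=d/2$, with one exception. In the continuous version, write $c(x)=c_1x+c_2x^2$ near zero. If $c_1=0$, we take $e=3d/2$. An anchor at $o$ has the single marker $o$, and $e=0$. By (4), markers of different sites are more than $\rho/2$ apart.

There are three *guards*. The first contains the left marker of every site, and the second contains the right marker of every site. The third contains all markers. Each anchor thus appears once in each guard. Let $H(Z)$ be the total distance from $Z$ to the guards.

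**LEMMA 5.** *There are an efficiently computable rational $\Pi$ and a constant $\eta>0$ with the following properties. Every admissible $Z$ has $H(Z)\ge\Pi$, and every configuration has $H(Z)=\Pi$. If $H(Z)<\Pi+\eta$, then:*

- *in the finite version, $Z$ is a configuration;*
- *in the continuous version, $Z$ becomes a configuration when each boundary is moved by $O(\sqrt{H(Z)-\Pi})$.*

PROOF. For a site $s$, the least cost of matching a boundary $z$ to markers of $s$ in all three guards is
$$\phi_s(z)=c(|z-o+e|)+c(|z-o-e|)+\min_{\pm}c(|z-o\pm e|).$$
Let $\phi_s^*$ be its minimum over admissible $z$. We have $\phi_s^*\le c(2e)$. So by (4), $\phi^*=\max_s\phi_s^*$ is smaller than both $\lambda$ and $c(\rho/4)$.

*The minimizers of $\phi_s$ are exactly the positions of $s$.* This is clear for anchors. In the finite version, both positions of a switch give $c(d)$, while every position of another site gives more than $c(\rho/2)$.

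In the continuous version, $\phi_s$ is symmetric about $o$ and increases away from $[o-e,o+e]$. Choose the switches narrow enough that $[0,2e]$ lies in the first piece of $c$, and that $4|c_2|e<c_1$ if $c_1>0$. For $0<x<e$,
$$\frac{d}{dx}\,\phi_s(o+x)=-c_1+2c_2(3x-e).$$
If $c_1>0$, this is negative, so the minimum is at $x=e=d/2$. If $c_1=0$, then $c_2>0$, and the minimum is at $x=e/3=d/2$.

In this version $\phi_s$ is piecewise quadratic with isolated minimizers. Hence, for a constant $\gamma>0$,

$$\phi_s(z)-\phi_s^*\ \ge\ \gamma\min\{1,\mathrm{dist}(z,s)^2\}. \tag{5}$$

*A lower bound by prices.* Give each point of the third guard the price $\lambda$. In the other two guards, give the point at site $s$ the negative price $(\phi_s^*-\lambda)/2$. Let $\Pi$ be the sum of all prices.

Fix optimal matchings of $Z$ to the guards. Split $H(Z)$ into items: each boundary of $Z$ together with its partners, and each unmatched guard point. The table compares the cost of an item with the total price of its guard points.

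| Item | Cost at least | Price at most |
|---|---|---|
| $z$ with three partners, all at site $s$ | $\phi_s(z)$ | $\phi_s^*$ |
| Unmatched point of the third guard | $\lambda$ | $\lambda$ |
| $z$ with three partners, not all at one site | $c(\rho/4)$ | $\phi^*$ |
| $z$ with two partners | $\lambda$ | $(\lambda+\phi^*)/2$ |
| $z$ with at most one partner | $2\lambda$ | $\lambda$ |
| Unmatched point of another guard | $\lambda$ | $0$ |

In every row the cost is at least the price, so $H(Z)\ge\Pi$. A configuration can be matched using only the first two rows, with equality.

In the last four rows the cost exceeds the price by a positive constant. For small enough $\eta$, these rows cannot occur when $H(Z)<\Pi+\eta$. Then $Z$ has exactly one boundary $z_s$ for each site, and
$$\sum_s\big(\phi_s(z_s)-\phi_s^*\big)\le H(Z)-\Pi.$$
Take also $\eta<c(\rho/2)-\phi^*$ in the finite version, and $\eta<\gamma$ in the continuous version. The description of the minimizers and inequality (5) give the two conclusions. □

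### 5.4 Completing the dichotomy

PROOF OF THEOREM 1. The positive statements are Theorems 3 and 4.

For hardness, take the light inputs together with $W$ copies of each guard. The objective is $WH+C_L$. By Lemmas 4 and 5, the best configuration costs
$$C^*=W\Pi+C_0-B\kappa\,\alpha(G).$$
Since $C_L\ge0$, an optimal $Z$ satisfies $H(Z)-\Pi\le C_0/W$. Take $W>C_0/\eta$. In the finite version, $Z$ is then a configuration, and the optimum equals $C^*$.

In the continuous version, moving the $4n$ boundaries of $Z$ by $O(\sqrt{C_0/W})$ each produces a configuration. This does not increase $H$. Here $g$ is Lipschitz, and there are polynomially many light inputs. So for a polynomially large $W$, the move changes $C_L$ by less than $B\kappa/4$. The optimum then lies in $(C^*-B\kappa/4,\ C^*]$.

In both versions the instance has polynomial size, and its optimum determines $\alpha(G)$. This proves NP-hardness.

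To see that the linear program can be inexact, take the finite instance in which $G$ is a triangle. Put $y=1$ on the anchors and $y=1/2$ on the switch positions. For each input separately, choose a distribution on configurations in which every bit has mean $1/2$. Averaging the optimal matchings gives feasible values of $f$ for that input.

For the twist of block $i$, choose a distribution with $\xi_i=\xi_i'$. For a wire from $i$ to $j$, choose one with $\xi_i'=1-\xi_j$. The linear terms still cancel, no wire has a loss, and each product $\xi_i\xi_i'$ has mean $1/2$ in its twist. The fractional cost is thus $W\Pi+C_0-\tfrac32B\kappa$. The true optimum is $W\Pi+C_0-B\kappa$. □

For piecewise quadratic $c$, the repeated boundaries in the twists and wires are not essential. Inverse-polynomial shifts make them distinct and change every cost by less than $B\kappa/4$. The optimum still determines $\alpha(G)$.

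## 6. ALTERNATIVE FORMULATIONS

In this section $X$ is finite and all truncated costs are S-shaped.

### 6.1 Weights and side constraints

The hands in Theorem 2 depend on neither $S$ nor $g$. So Theorem 3 remains true when each input has its own nonnegative weight, penalty and move cost.

We may also require $k_I\le|Z\cap I|\le k_I'$ for a list of intervals $I$ with integer bounds, by imposing the same bounds on $\sum_{x\in I}y_x$. In the proof of Theorem 3, the copies lying in $I$ occupy a run of between $Mk_I$ and $Mk_I'$ consecutive indices. Every hand therefore satisfies the constraint. In this way we can forbid repeated boundaries, prescribe the number of segments, and impose minimum or maximum segment lengths.

### 6.2 Normalized scores

Let $g(0)=1$, and let the inputs be nonempty. The soft $F_1$ score of $Z$ against $S_i$ is $2\mu(Z,S_i)/(|Z|+|S_i|)$. Dropping a boundary that is unmatched in every input does not lower any score, so we may assume $|Z|\le N$.

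For fixed $|Z|=k$, maximizing the average score is the problem of Section 6.1 with weights $2/(k+|S_i|)$. Solving $N+1$ linear programs therefore maximizes it.

## 7. RELATED WORK

The aggregation framework, the deletion-and-translocation model and the idea of comparing boundary positions are taken from [15]. The boundary distance of that paper allows many-to-one matching and reduces to one-dimensional clustering.

Edit distances on event times appear in [13, 20], and their prototypes are studied in [7, 19]. The closest work is that of Müller, Schuhmacher and Mateu [16]. They express point-pattern barycenters as a multidimensional assignment problem and compute local optima. A related iterative method for spike trains is given in [21]. We know of no published exact polynomial-time algorithm for these problems on the line with an unbounded number of inputs, and of no classification by cost function.

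Our linear program is a partial-transport version of the standard barycenter program [2]. Heinemann, Klatt and Munk [10] study such barycenters when fractional masses are allowed. Hu et al. [11] formulate flat-norm medians as integer programs and observe that the relaxation solves them in practice. In the plane, finding a sparse Wasserstein barycenter is NP-hard already for three inputs [3].

Several of our tools are classical. The rounding is Madow's systematic sampling [12]. Its role here parallels the theory of multimodular and $L^\natural$-convex functions [9, 17]. For convex costs, optimal matchings on a line can be chosen to preserve order. For concave costs they have the nested structure described by McCann [14]. Neither description covers a general S-shaped cost, and the price argument in Theorem 2 replaces both.

The principle that one failure of submodularity can cause hardness is familiar from valued constraint satisfaction [6]. In our setting that failure is available only between nearby points. The wires are what allow it to encode an arbitrary graph.

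## 8. CONCLUDING REMARKS

For regular costs and finite candidate sets, one condition governs aggregation under the boundary edit distance. If the truncated cost is convex and then concave, a linear program followed by cumulative rounding gives an optimal aggregate. Otherwise the program has a gap and the problem is NP-hard. For regular piecewise quadratic costs, the same condition decides the complexity on the continuous timeline.

The hardness proof does not cover costs that are flat on an interval before they reach $2\lambda$, or that never reach it. The algorithm of Theorem 4 uses the ellipsoid method, and we make no claim about its practical speed. A fast combinatorial algorithm for the continuous version remains to be found.
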